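# CONVERGENCE OF NEURAL NETWORK APPROXIMATIONS FOR PARABOLIC PDEs WITH NONSMOOTH INTERACTION FUNCTIONS: NONUNIQUENESS AND CRITICAL GROWTH

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the $L^2$ residual loss for the Dirichlet problem for $u_t=\Delta u+f(u)$ in a smooth bounded domain of $\mathbb R^d$. We assume that $f$ is continuous, that $f(s)\operatorname{sgn}s\le A(1+|s|^{1+4/(d+1)})$, and that no solution blows up in the given time interval. For $C^2$ nonpolynomial activations, we prove that every sequence of networks with vanishing loss has a subsequence converging strongly to a mild solution, and that every mild solution is such a limit. Neither uniqueness nor bounds on the networks are required. The growth bound cannot be replaced by any nondecreasing majorant of larger order. With a modified loss, the convergence results extend to discontinuous interaction functions.

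**2020 Mathematics Subject Classification.** 35K58, 35A02, 35R70, 65M12, 68T07.

**Key words and phrases.** Semilinear parabolic equation, mild solutions, nonuniqueness, Deep Galerkin Method, critical exponent, parabolic inclusion.

## 1 Introduction

The Deep Galerkin Method [16] trains a neural network by minimizing the mean-square residuals of an equation and of its boundary and initial conditions. To justify the method, one has to show that this loss can be made small, and that a small loss forces the network to be near a solution.

Kapustyan, Korol, Nesterenko and Skrynyk [6] considered both questions for the semilinear heat equation with a continuous interaction function satisfying $f(s)s\le C_1s^2+C_2$. Such a problem may have many solutions. They announce subsequential convergence to a mild solution in this generality. However, their convergence theorem [6, Theorem 3.5] assumes that $f$ is locally Lipschitz, that the initial function belongs to $H_0^1$, and that the networks are bounded in $L^\infty$, $L^2(0,T;H^2)$ and $H^1(0,T;L^2)$. The loss does not provide these bounds.

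Restrictions of a similar kind occur elsewhere. The error estimates in [13] and [15] concern Lipschitz or smooth nonlinearities and involve strong norms of the network or of its residuals. Network-independent estimates for linear equations are given in [18], where it is also shown that $L^2$ penalties weaken the norm of convergence. Convergence of gradient training is proved in [17] for semilinear elliptic problems with a regular bounded nonlinearity and a unique solution. Multivalued interaction functions are treated in [7] by Lipschitz regularization. The closest result that allows nonuniqueness is due to Filipkovska, Marín, Oner, Periago and Rykaczewski [3]. They prove subsequential convergence for parabolic inclusions of linear growth, provided that the approximations satisfy the initial and boundary conditions exactly and that their residuals tend to zero.

Here we remove all the additional assumptions of [6, Theorem 3.5] and identify the set of limits. In the absence of blow-up, we also replace the growth condition of [6] by the optimal one. The main step is to split a network into a bounded part, which ranges over a compact set, and a remainder, which satisfies a weighted energy inequality whatever the modulus of continuity of $f$.

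Several ingredients come from earlier work. The weight $\operatorname{dist}(x,\partial\Omega)$ raises the effective dimension to $d+1$, as in the theory of Fila, Souplet and Weissler [2]; our exponent is their critical exponent for weighted $L^2$ data. The nonlinearity in our main counterexample is modeled on [10], and the form of our growth criterion resembles the local existence criterion of [11]. Expanding subsolutions go back to [1], and the nonuniqueness mechanism to [5]. The modified loss is an integral version of Filippov's notion of an approximate solution [4].

## 2 Statement of the problem

Let $\Omega\subset\mathbb R^d$, $d\ge1$, be a bounded domain with $C^\infty$ boundary. Put $Q_\tau=(0,\tau)\times\Omega$ and $\Sigma_\tau=(0,\tau)\times\partial\Omega$, and fix $T>0$. The initial function $u_0$ belongs to
$$X=\{z\in C(\overline\Omega):\ z|_{\partial\Omega}=0\},$$
which carries the supremum norm $\|\cdot\|_\infty$. To treat continuous and discontinuous interactions together, we write the problem as
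$$\begin{cases}u_t-\Delta u\in F(u),&(t,x)\in Q_T,\\ u|_{\partial\Omega}=0,\quad u|_{t=0}=u_0.\end{cases}\tag{2.1}$$
Here $F(s)=[f_-(s),f_+(s)]$, where $f_-\le f_+$ are real functions, $f_-$ is lower semicontinuous and $f_+$ is upper semicontinuous. Thus $F$ is locally bounded and has a closed graph. The principal case is $F=\{f\}$ with $f$ continuous, which we call the *continuous case*. A locally bounded discontinuous function is included by filling in its jumps.

Let $e^{t\Delta}$ be the Dirichlet heat semigroup and
$$(G\xi)(t)=\int_0^te^{(t-s)\Delta}\xi(s)\,ds.$$
A *mild solution* on $[0,\tau]$ is a function $u=e^{t\Delta}u_0+G\xi$, where $\xi\in L^\infty(Q_\tau)$ and $\xi\in F(u)$ a.e. In the continuous case with $f(0)=0$, this is the notion used in [6]. We denote by $\mathcal M$ the set of mild solutions on $[0,T]$. A *blow-up solution* is an unbounded function on $[0,T_*)\times\Omega$, $0<T_*\le T$, which is a mild solution on $[0,\tau]$ for every $\tau<T_*$.

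Throughout,
$$p=1+\frac4{d+1},\qquad q=\frac{2(d+2)}{d+1}.$$
We use two hypotheses.

**(G)** There is $A>0$ such that $\eta\operatorname{sgn}s\le A(1+|s|^p)$ for all $s\in\mathbb R$ and $\eta\in F(s)$.

**(B)** Problem (2.1) has no blow-up solution.

Condition (G) is one-sided, so absorption may grow arbitrarily fast. Both hypotheses follow from the assumption of [6],
$$\eta s\le C_1s^2+C_2,\qquad s\in\mathbb R,\ \eta\in F(s),\tag{2.2}$$
with $C_1,C_2>0$ (see Theorem 3.1).

Let $\sigma\in C^2(\mathbb R)$ be an activation function that is not a polynomial. The classes of networks are
$$W^N=\Big\{\sum_{i=1}^N\alpha_i\,\sigma(\theta_i\cdot(t,x)+c_i):\ \alpha_i,c_i\in\mathbb R,\ \theta_i\in\mathbb R^{1+d}\Big\},\qquad W=\bigcup_{N\ge1}W^N.$$
For $v\in C^2(\overline Q_T)$, set
$$J(v)=\big\|\operatorname{dist}(v_t-\Delta v,F(v))\big\|^2_{L^2(Q_T)}+\|v\|^2_{L^2(\Sigma_T)}+\|v(0)-u_0\|^2_{L^2(\Omega)}.\tag{2.3}$$
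In the continuous case this is exactly the functional of [6]. For inclusions, the first term is the distance residual of [3].

We also use a smaller functional, in which the argument of $F$ may be shifted:
$$\widetilde J(v)=\|\delta(v,v_t-\Delta v)\|^2_{L^2(Q_T)}+\|v\|^2_{L^2(\Sigma_T)}+\|v(0)-u_0\|^2_{L^2(\Omega)},\tag{2.4}$$
where
$$\delta(s,y)^2=\min\big\{a^2+(y-\eta)^2:\ |a|\le1,\ \eta\in F(s+a)\big\}.$$
The function $\delta$ is lower semicontinuous and locally bounded. Taking $a=0$ shows that $\widetilde J\le J$.

Let $\varphi>0$ be the first Dirichlet eigenfunction, with $-\Delta\varphi=\lambda\varphi$ and $\max\varphi=1$. By Hopf's lemma, $\nabla\varphi\ne0$ on $\partial\Omega$, and $\varphi$ is comparable to $\operatorname{dist}(x,\partial\Omega)$. We measure errors in the norms
$$|z|_\varphi^2=\int_\Omega z^2\varphi\,dx,\qquad \|z\|_\varphi^2=\int_\Omega(|\nabla z|^2+z^2)\varphi\,dx,$$
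$$\|z\|^2_{E_\tau}=\sup_{0\le t\le\tau}|z(t)|^2_\varphi+\int_0^\tau\|z(t)\|_\varphi^2\,dt.$$
Convergence in $E_T$ implies strong convergence in $L^q(Q_T)\subset L^2(Q_T)$ and in $L^2(0,T;H^{1/2}(\Omega))$ (Lemma 3.2).

We establish the following.

1. In the continuous case, under (G) and (B), every sequence $\{v^N\}\subset W$ with $J(v^N)\to0$ has a subsequence converging in $E_T$. The set of all such limits is exactly $\mathcal M\neq\varnothing$. For general $F$, the same holds with $\widetilde J$ in place of $J$ (Theorems 3.1, 3.3 and 3.4).
2. For every nondecreasing majorant that is not $O(s^p)$ at infinity, there is a smooth $f$ below it for which (B) holds but convergence fails (Theorem 3.5).
3. Under (G) and (B), if $f$ is continuous and locally one-sided Lipschitz, the error is $O(J^{1/2})$ as $J\to0$. For Hölder continuous $f$ there is no general rate, even if the solution is unique (Theorems 3.6 and 3.7).
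4. For a relay nonlinearity and an analytic activation, $\inf_WJ$ can be positive. So $\widetilde J$ cannot be replaced by $J$ in the last assertion of item 1 (Theorem 3.8).

As in [6], the results concern integral losses. Sampling errors and training algorithms are not considered.

## 3 Main results

We begin with some linear facts. Fix $m>d+2$. The operator $G$ is bounded from $L^m(Q_T)$ to $W^{2,1}_m(Q_T)$. This space is compactly embedded in the space of functions continuous on $\overline Q_T$ together with their spatial gradients [9, Chapter IV, Theorem 9.1; Chapter II, Lemma 3.3]. Hence
$$\xi_n\rightharpoonup\xi\ \text{ in }L^m(Q_T)\quad\Longrightarrow\quad G\xi_n\to G\xi\ \text{ uniformly and in }E_T.\tag{3.1}$$
If the $\xi_n$ are also uniformly bounded, Fatou's lemma on arbitrary measurable subsets gives
$$\liminf_n\xi_n\le\xi\le\limsup_n\xi_n\quad\text{a.e.}\tag{3.2}$$
We also have $\|G\xi(t)\|_\infty\le t\|\xi\|_{L^\infty}$ and $\|e^{t\Delta}u_0\|_{E_T}\le C\|u_0\|_\infty$.

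Let $\mathcal R_\tau$ consist of the functions in $C(\overline Q_\tau)$ that belong to $W^{2,1}_2((t_0,\tau)\times\Omega)$ for all $t_0\in(0,\tau)$. It contains $C^2(\overline Q_\tau)$ and all functions $e^{t\Delta}u_0+G\xi$ with $\xi$ bounded. We fix a nonincreasing $\chi\in C^\infty(\mathbb R)$ with $\chi=1$ on $(-\infty,1]$ and $\chi=0$ on $[2,\infty)$.

All comparisons below use the following form of the maximum principle.

**Lemma 3.1.** *Let $z\in\mathcal R_\tau$ be nonpositive on the parabolic boundary of $Q_\tau$. If $z_t-\Delta z\le\Lambda z$ a.e. on $\{z>0\}$ for some constant $\Lambda$, then $z\le0$.*

*Proof.* Testing with $z_+$ gives $\frac d{dt}\|z_+\|^2_{L^2}\le2\Lambda\|z_+\|_{L^2}^2$ on $(t_0,\tau)$. Apply Gronwall's lemma and let $t_0\to0$. $\square$

The next statement is the version of [6, Theorem 3.1] that we need.

**Theorem 3.1.** *If* (B) *holds, then $\mathcal M\ne\varnothing$. Condition (2.2) implies* (G) *and* (B).

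*Proof.* Put
$$K=1+\sup\{|\eta|:\ \eta\in F(s),\ |s|\le\|u_0\|_\infty+1\},\qquad\tau=\min\{T,1/K\}.$$
Define $u_n$ on $[0,\tau]$, in steps of length $1/n$, by
$$u_n=e^{t\Delta}u_0+G\xi_n,\qquad\xi_n(t)=f_+(u_n(t-1/n)),$$
where $u_n(t)=u_0$ for $t\le0$. By induction over the steps, $|\xi_n|\le K$ and $|u_n|\le\|u_0\|_\infty+1$. Along a subsequence, $\xi_n\rightharpoonup\xi$ in $L^m$. By (3.1), both $u_n$ and $u_n(\cdot-1/n)$ converge uniformly to $u=e^{t\Delta}u_0+G\xi$. The semicontinuity of $f_\pm$ and (3.2) give $\xi\in F(u)$ a.e.

Now restart the construction from $u(\tau)$, and continue in this way. The step lengths are bounded below as long as the solution stays bounded. So we either reach $T$ or obtain a blow-up solution. This proves the first assertion.

Assume (2.2) and put $\beta=C_1+C_2$. Then $\eta\operatorname{sgn}s\le\beta|s|$ for $|s|\ge1$ and $\eta\in F(s)$. Since $F$ is locally bounded, (G) follows. For any mild solution $u$, Lemma 3.1 applies to $\pm u-Me^{\beta t}$ with $M=\max\{1,\|u_0\|_\infty\}$. Hence $|u|\le Me^{\beta T}$, and (B) holds. $\square$

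We turn to approximation, for which we use a known density theorem.

**Theorem 3.2** ([14, Theorem 4.1]). *If $\sigma\in C^2(\mathbb R)$ is not a polynomial, then every function in $C^2(\mathbb R^{1+d})$ can be approximated by elements of $W$, uniformly on any compact set together with its derivatives of order at most two.*

**Theorem 3.3.** *Let $u=e^{t\Delta}u_0+G\xi$ with $\xi\in L^\infty(Q_T)$. There are $v^N\in W^N$ such that*
$$v^N\to u\ \text{ uniformly and in }E_T,\qquad v^N_t-\Delta v^N\to\xi\ \text{ in }L^2(Q_T).\tag{3.3}$$
*If $u\in\mathcal M$, then $\widetilde J(v^N)\to0$. In the continuous case, we then also have $J(v^N)\to0$.*

*Proof.* Take $u_0^n\in C_c^\infty(\Omega)$ converging to $u_0$ in $X$, and $\xi_n\in C_c^\infty(Q_T)$ converging to $\xi$ in $L^m$. These data satisfy the compatibility conditions of all orders, so $V_n=e^{t\Delta}u_0^n+G\xi_n$ is smooth on $\overline Q_T$ [9, Chapter IV, Theorem 5.2]. The functions $V_n$ satisfy (3.3). By Theorem 3.2, we may replace each $V_n$ by a network within $1/n$ of it in $C^2(\overline Q_T)$. Since $W^N\subset W^{N+1}$, repeating terms gives a sequence with $v^N\in W^N$.

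The boundary and initial terms of the loss tend to zero by uniform convergence. If $u\in\mathcal M$, then $\xi\in F(u)$, and for large $N$
$$\delta(v^N,v^N_t-\Delta v^N)^2\le|u-v^N|^2+|v_t^N-\Delta v^N-\xi|^2\quad\text{a.e.}$$
Thus $\widetilde J(v^N)\to0$. In the continuous case, $f(v^N)\to f(u)=\xi$ uniformly, so $J(v^N)\to0$. $\square$

The converse direction rests on two lemmas. The first explains the exponents $p$ and $q$.

**Lemma 3.2.** *There is $C_*=C_*(\Omega)$ such that*
$$\int_\Omega|z|^{p+1}\varphi\,dx\le C_*|z|_\varphi^{p-1}\|z\|^2_\varphi,\qquad z\in H^1(\Omega).\tag{3.4}$$
*Moreover, for $z\in\mathcal R_\tau$,*
$$\|z\|_{L^q(Q_\tau)}+\|z\|_{L^2(0,\tau;H^{1/2}(\Omega))}\le C(\Omega)\|z\|_{E_\tau}.\tag{3.5}$$

*Proof.* We use the standard device of adding a variable. Let
$$\widehat\Omega=\{(x,y):\ x\in\Omega,\ 0<y<\varphi(x)\}\subset\mathbb R^{d+1}.$$
Since $\nabla\varphi\ne0$ on $\partial\Omega$, the two faces of $\widehat\Omega$ meet transversally, so $\widehat\Omega$ is a bounded Lipschitz domain. For $Z(x,y)=z(x)$ we have
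$$\|Z\|_{L^2(\widehat\Omega)}=|z|_\varphi,\qquad\|Z\|_{H^1(\widehat\Omega)}=\|z\|_\varphi,\qquad\int_{\widehat\Omega}|Z|^{p+1}=\int_\Omega|z|^{p+1}\varphi.$$
Thus (3.4) is the Gagliardo–Nirenberg inequality in $\widehat\Omega$ with exponent $2+4/(d+1)$.

The function $z$ is the trace of $Z$ on the face $\Omega\times\{0\}$. The trace theorem for $H^1(\widehat\Omega)$ gives $\|z\|_{H^{1/2}(\Omega)}\le C\|z\|_\varphi$. Next apply the trace inequality from $W^{1,1}(\widehat\Omega)$ to $L^1(\partial\widehat\Omega)$ to $|Z|^q$ (see [12] for these inequalities). Since $2(q-1)=p+1$, we obtain
$$\int_\Omega|z|^q\le C\int_{\widehat\Omega}|Z|^{q-1}(|Z|+|\nabla Z|)\le C\Big(\int_\Omega|z|^{p+1}\varphi\Big)^{1/2}\|z\|_\varphi\le C|z|_\varphi^{q-2}\|z\|^2_\varphi.$$
Integration in time yields (3.5). $\square$

**Lemma 3.3.** *For any $L_1,L_2\ge0$ there are $\varepsilon_0,C>0$, depending only on $L_1,L_2,\Omega,T$, with the following property. Let $0<\tau\le T$, and suppose that $r\in\mathcal R_\tau$ and $e\in L^2(Q_\tau)$ satisfy*
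$$r\,(r_t-\Delta r)\le L_1r^2+L_2|r|^{p+1}+|e||r|\quad\text{a.e. in }Q_\tau,\tag{3.6}$$
$$\varepsilon^2:=\|e\|^2_{L^2(Q_\tau)}+\|r\|^2_{L^2(\Sigma_\tau)}+\|r(0)\|^2_{L^2(\Omega)}\le\varepsilon_0^2.$$
*Then $\|r\|_{E_\tau}\le C\varepsilon$. If $L_2=0$, the restriction $\varepsilon\le\varepsilon_0$ is unnecessary.*

*Proof.* Put $Y(t)=|r(t)|_\varphi^2$ and $D(t)=\int_\Omega|\nabla r(t)|^2\varphi$. The function $Y$ is continuous on $[0,\tau]$ and locally absolutely continuous on $(0,\tau]$. Let $\nu$ be the outer normal. Integrating by parts twice and using $\varphi|_{\partial\Omega}=0$, we find
$$Y'+2D+\lambda Y=\int_{\partial\Omega}r^2|\partial_\nu\varphi|\,dS+2\int_\Omega r(r_t-\Delta r)\varphi\,dx.$$
Note that no derivative of $r$ appears in the boundary integral.

Set $C_0=\max\{1,\max|\nabla\varphi|\}$ and $\gamma(t)=C_0\|r(t)\|^2_{L^2(\partial\Omega)}+\|e(t)\|^2_{L^2(\Omega)}$. By (3.6), (3.4) and $\varphi\le1$,
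$$Y'+2D\le\gamma+(2L_1+1)Y+2L_2C_*Y^{(p-1)/2}(D+Y).$$
Choose $Y_*>0$ with $2L_2C_*Y_*^{(p-1)/2}\le1$. On any interval $[0,t_1]$ where $Y\le Y_*$, we have $Y'+D\le\gamma+(2L_1+2)Y$. Hence
$$Y(t)+\int_0^tD\,ds\le C_0e^{(2L_1+2)T}\varepsilon^2,\qquad0\le t\le t_1.\tag{3.7}$$
Take $\varepsilon_0$ so small that $C_0e^{(2L_1+2)T}\varepsilon_0^2<Y_*$. Then $Y(0)<Y_*$, and by (3.7) the function $Y$ never reaches $Y_*$. So (3.7) holds on $[0,\tau]$, which proves the estimate. If $L_2=0$, then $Y_*$ is arbitrary. $\square$

We can now prove the main theorem. It applies to arbitrary $C^2$ functions, and therefore to networks of any depth with $C^2$ activations.

**Theorem 3.4.** *Assume* (G). *Let $v^N\in C^2(\overline Q_T)$ satisfy $\widetilde J(v^N)\to0$; this holds, in particular, if $J(v^N)\to0$. Then, along a subsequence, one of the following alternatives holds:*

(a) *$v^N\to u$ in $E_T$ for some $u\in\mathcal M$;*

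(b) *there is a blow-up solution $u$ on $[0,T_*)$ such that $v^N\to u$ in $E_\tau$ for every $\tau<T_*$.*

*If* (B) *also holds, then* (a) *occurs, and for the whole sequence*
$$\inf_{u\in\mathcal M}\|v^N-u\|_{E_T}\to0.\tag{3.8}$$

*Proof.* **Step 1. The residual.** For $b\in[0,1]$ define
$$f_+(s,b)=\max_{|a|\le b}f_+(s+a),\qquad f_-(s,b)=\min_{|a|\le b}f_-(s+a).$$
These functions are, respectively, upper and lower semicontinuous in $(s,b)$. Put
$$y^N=v_t^N-\Delta v^N,\qquad\delta^N=\delta(v^N,y^N),\qquad b^N=\min\{\delta^N,1\}.$$
Let $\eta^N$ be the point of the interval $[f_-(v^N,b^N),f_+(v^N,b^N)]$ nearest to $y^N$. It is a bounded measurable function. A minimizing pair $(a,\eta)$ in the definition of $\delta^N$ has $|a|\le b^N$, so its second component lies in this interval. Therefore
$$v_t^N-\Delta v^N=\eta^N+e^N,\qquad|e^N|\le\delta^N,\qquad\|\delta^N\|^2_{L^2(Q_T)}\le\widetilde J(v^N).\tag{3.9}$$
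By (G), with $A_1=A(1+2^p)$,
$$\eta^N\operatorname{sgn}v^N\le A_1|v^N|^p\quad\text{wherever }|v^N|\ge2.\tag{3.10}$$

**Step 2. The splitting.** For each integer $k>\|u_0\|_\infty$, set
$$\xi_k^N=\eta^N\mathbf 1_{\{|v^N|\le k+1\}},\qquad w_k^N=e^{t\Delta}u_0+G\xi_k^N.$$
For fixed $k$, the functions $\xi_k^N$ are bounded uniformly in $N$. Let $\tau_k^N$ be the largest $\tau\in(0,T]$ such that $|w_k^N|\le k$ on $Q_\tau$. By continuity,
$$\tau_k^N<T\quad\Longrightarrow\quad\|w_k^N(\tau_k^N)\|_\infty=k.\tag{3.11}$$

The remainder $r=v^N-w_k^N$ belongs to $\mathcal R_T$ and satisfies
$$r_t-\Delta r=\eta^N\mathbf 1_{\{|v^N|>k+1\}}+e^N,\qquad r|_{\Sigma_T}=v^N|_{\Sigma_T},\qquad r(0)=v^N(0)-u_0.$$
Consider a point of $Q_{\tau_k^N}$ at which $|v^N|>k+1$. Since $|w_k^N|\le k$ there, we have
$$|r|>1,\qquad\operatorname{sgn}r=\operatorname{sgn}v^N,\qquad|v^N|\le|r|+k\le(k+1)|r|.$$
By (3.10), $r\eta^N\le A_1(k+1)^p|r|^{p+1}$ at this point. Hence (3.6) holds in $Q_{\tau_k^N}$ with $L_1=0$ and $L_2=A_1(k+1)^p$. Lemma 3.3 and (3.9) give, for all sufficiently large $N$ (depending on $k$),
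$$\|v^N-w_k^N\|_{E_{\tau_k^N}}\le C_k\,\widetilde J(v^N)^{1/2}.\tag{3.12}$$

**Step 3. Passage to the limit.** By a diagonal argument, we may assume that for every $k$
$$\tau_k^N\to\tau_k,\qquad\xi_k^N\rightharpoonup\xi_k\ \text{ in }L^m(Q_T),$$
where $\xi_k$ is bounded. By (3.1), $w_k^N\to w_k:=e^{t\Delta}u_0+G\xi_k$ uniformly and in $E_T$. Thus $\|w_k(t)\|_\infty\le k$ on $[0,\tau_k]$. If $\tau_k<T$, then (3.11) gives $\|w_k(\tau_k)\|_\infty=k>\|u_0\|_\infty$. So $\tau_k>0$ in all cases. By (3.12),
$$v^N\to w_k\ \text{ in }E_\tau\quad\text{for every }\tau<\tau_k.\tag{3.13}$$

Fix $k$. By (3.13) and (3.9), there is a further subsequence along which $v^N\to w_k$ and $b^N\to0$ a.e. in $Q_{\tau_k}$. At almost every point we then have $|v^N|\le k+1$, and so $\xi_k^N=\eta^N$, for large $N$. Semicontinuity yields
$$f_-(w_k)\le\liminf_N\xi_k^N\le\limsup_N\xi_k^N\le f_+(w_k).$$
By (3.2), $\xi_k\in F(w_k)$ a.e. in $Q_{\tau_k}$. Thus $w_k$ is a mild solution on $[0,\tau_k]$.

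**Step 4. The alternative.** Suppose that, for some $k$, we have $\tau_k^N=T$ for infinitely many $N$. Then $w_k\in\mathcal M$, and (3.12) gives $v^N\to w_k$ in $E_T$ along these indices. This is (a).

Otherwise, for every $k$ we have $\tau_k^N<T$ for all large $N$. By (3.11), $\|w_k(\tau_k)\|_\infty=k$. Let $j>k$. By (3.13) and continuity, $w_j=w_k$ on $[0,\min\{\tau_j,\tau_k\}]$. The inequality $\tau_j\le\tau_k$ would imply
$$j=\|w_j(\tau_j)\|_\infty=\|w_k(\tau_j)\|_\infty\le k,$$
which is false. Hence $\tau_k$ increases strictly to some $T_*\le T$, and the functions $w_k$ together define a blow-up solution on $[0,T_*)$. By (3.13), this is (b).

Under (B), alternative (b) is excluded. Applying the result to every subsequence gives (3.8). $\square$

*Remark.* Theorems 3.1, 3.3 and 3.4 prove item 1 of Section 2. If $\mathcal M$ is a singleton, the whole sequence converges. If $\mathcal M$ has two elements, interlacing the corresponding sequences from Theorem 3.3 shows that the passage to a subsequence cannot be avoided.

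We next show that (G) is optimal.

**Theorem 3.5.** *Let $h:[0,\infty)\to[0,\infty)$ be nondecreasing, with $\limsup_{s\to\infty}h(s)/s^p=\infty$. There is a nondecreasing $f\in C^\infty(\mathbb R)$, vanishing on $(-\infty,1]$ and satisfying $0\le f(s)\le h(|s|)$, such that for $F=\{f\}$ and every $u_0\in X$:*

(i) *condition* (B) *holds and the mild solution is unique;*

(ii) *there are $v^k\in W$ with $J(v^k)\to0$ and $v^k\to+\infty$ uniformly on compact subsets of $(0,T]\times\Omega$.*

*Proof.* **Step 1. The nonlinearity.** Choose $s_k\ge2$ so that, with $A_k=h(s_k/2)>0$,
$$A_k/s_k^p\to\infty,\qquad s_{k+1}\ge2(s_k+A_k).$$
Put $A_0=0$ and
$$f(s)=\sum_{k\ge1}(A_k-A_{k-1})\big(1-\chi(2s/s_k)\big).$$
The sum is locally finite, so $f$ is smooth and nondecreasing, and it vanishes on $(-\infty,1]$. On $[s_k/2,s_{k+1}/2]$ we have $f(s)\le A_k\le h(s)$. On $[s_k,s_{k+1}/2]$, an interval of length at least $A_k$, we have $f=A_k$.

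Consequently $\int^\infty ds/f(s)=\infty$, and all solutions of $\dot y=f(y)$ are global. By Lemma 3.1, mild solutions lie between a negative constant and such a solution. They are also unique, since $f$ is locally Lipschitz. This proves (i).

**Step 2. A boundary pulse.** Fix $x_0\in\partial\Omega$ with inner unit normal $n$. Choose $R_0>0$ such that $B(x_0+R_0n,R_0)\subset\Omega$ and $B(x_0-R_0n,R_0)\cap\Omega=\varnothing$. For small $\ell>0$, put $x_\ell=x_0-\ell n$ and
$$z_\ell(t,x)=\Big(\frac{\ell^2}t\Big)^{d/2}\exp\Big(-\frac{|x-x_\ell|^2}{4t}\Big),\qquad g_\ell=\chi(t/\ell^2)\,z_\ell|_{\Sigma_T}.$$
Since $|x-x_\ell|\ge\ell$ on $\overline\Omega$, the function $z_\ell$ is a smooth solution of the heat equation on $\overline Q_T$ and vanishes to infinite order at $t=0$. For $t\le2\ell^2$ and $x\in\overline\Omega$,
$$z_\ell\le(\ell^2/t)^{d/2}e^{-\ell^2/(8t)}e^{-|x-x_\ell|^2/(16\ell^2)}\le Ce^{-|x-x_\ell|^2/(16\ell^2)}.$$
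The part of $\partial\Omega$ in a ball of radius $\rho$ has surface measure at most $C\rho^{d-1}$. It follows that
$$\|g_\ell\|^2_{L^2(\Sigma_T)}\le C\ell^{d+1}.\tag{3.14}$$

Fix a nondecreasing $\Phi\in C^\infty(\mathbb R)$ with $\Phi(\theta)=e^{3\theta}-1$ for $\theta\le1/3$ and $\Phi(\theta)=2$ for $\theta\ge1$. The function $3\Phi'-\Phi''$ vanishes outside $[1/3,1]$. So for some $B_0>0$,
$$3\Phi'-\Phi''\le B_0\mathbf 1_{\{\Phi\ge1\}}.\tag{3.15}$$
For large $k$, put
$$s=s_k,\qquad\ell=(B_0s_k/A_k)^{1/2},\qquad H=3e^{(d+2)^2},\qquad M=\|u_0\|_\infty+1.$$
Then $\ell\to0$, and we may assume that $s\ge2M$. Take $u_0^k\in C_c^\infty(\Omega)$ with $u_0^k\to u_0$ uniformly and $|u_0^k|\le M$. Let $V=V_k$ solve
$$V_t=\Delta V+f(V),\qquad V|_{\Sigma_T}=Hsg_\ell,\qquad V(0)=u_0^k.$$
The barriers from Step 1 give an a priori bound. The compatibility conditions of all orders hold, because $u_0^k$ vanishes near $\partial\Omega$, $f$ vanishes near $0$, and $g_\ell$ is flat at $t=0$. Hence $V$ exists and is smooth on $\overline Q_T$ [9, Chapter V, Theorem 6.1; Chapter IV, Theorem 5.2]. By (3.14) and the definition of $p$,
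$$J(V_k)\le Cs^2\ell^{d+1}+o(1)=C\Big(\frac{B_0s_k^p}{A_k}\Big)^{(d+1)/2}+o(1)\to0.\tag{3.16}$$
Since $f\ge0$, Lemma 3.1 gives
$$V\ge-M\ \text{ in }Q_T,\qquad V\ge Hsz_\ell-M\ \text{ for }t\le\ell^2.\tag{3.17}$$

**Step 3. An expanding subsolution.** For $t\ge\ell^2$, define
$$R(t)=\min\Big\{R_0,\ (d+1)\ell+\frac{t-\ell^2}\ell\Big\},\qquad c(t)=x_0+R(t)n,$$
$$U(t,x)=s\,\Phi\Big(\frac{R(t)-|x-c(t)|}\ell\Big).$$
The function $U$ is constant where $|x-c(t)|\le R(t)-\ell$. Elsewhere $|x-c(t)|\ge d\ell$. Thus $U$ is smooth in $x$ and Lipschitz in $t$. Since $|c'|=R'\le1/\ell$, we have a.e.
$$U_t\le\frac{2s}{\ell^2}\Phi',\qquad\Delta U\ge\frac s{\ell^2}(\Phi''-\Phi').$$
By (3.15) and the choice of $\ell$,
$$U_t-\Delta U\le A_k\mathbf 1_{\{U\ge s_k\}}\le f(U).$$

The ball $B(c(t),R(t))$ lies in $\Omega$, so $U\le0\le V$ on the lateral boundary. At time $t=\ell^2$ there are two cases.

- If $|x-c(\ell^2)|\le(d+2)\ell$, then $|x-x_\ell|\le(2d+4)\ell$. By (3.17), $V\ge3s-M\ge2s\ge U$.
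- Otherwise, $U\le s\Phi(-1)\le-s/2\le-M\le V$.

As $f$ is locally Lipschitz, Lemma 3.1 gives $V\ge U$ for $t\ge\ell^2$. In particular, at time $t_k=\ell^2+R_0\ell$ and for large $k$, we have $V\ge2s_k$ on the fixed ball $B(x_0+R_0n,R_0/2)$.

**Step 4. Conclusion.** Take a nonzero smooth function $\psi$ supported in this ball, with $0\le\psi\le1$. One more application of Lemma 3.1 yields
$$V_k(t)\ge2s_k\,e^{(t-t_k)\Delta}\psi-M,\qquad t\ge t_k.$$
Here $t_k\to0$, and $e^{t\Delta}\psi$ is continuous and positive on $(0,\infty)\times\Omega$. Therefore $V_k\to+\infty$ uniformly on compact subsets of $(0,T]\times\Omega$. The functional $J$ is continuous on $C^2(\overline Q_T)$, so Theorem 3.2 and (3.16) allow us to replace the $V_k$ by networks. $\square$

*Remark.* Let $h\ge0$ be nondecreasing. By Theorems 3.4 and 3.5, the implication "$J(v^N)\to0\Rightarrow$ (3.8)" holds for all continuous $f$ with $f(s)\operatorname{sgn}s\le h(|s|)$ and all data satisfying (B) **if and only if**
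$$\limsup_{s\to\infty}\frac{h(s)}{s^{1+4/(d+1)}}<\infty.$$
This is a criterion for the majorant. It does not assert that convergence fails for every individual $f$ of faster growth.

*Remark.* The exponent $q$ is also optimal, already for $f=0$ and $u_0=0$. Let $Z_\ell$ solve the heat equation with zero initial value and boundary value $g_\ell$. Then $J(Z_\ell)\le C\ell^{d+1}$, while
$$Z_\ell=z_\ell\ge e^{-9/2}\quad\text{on }(\ell^2/2,\ell^2)\times B(x_0+\ell n,\ell).$$
Given $q_1>q$, choose $\kappa$ with $(d+2)/q_1<\kappa<(d+1)/2$. As $\ell\to0$, we get $J(\ell^{-\kappa}Z_\ell)\to0$ and $\|\ell^{-\kappa}Z_\ell\|_{L^{q_1}(Q_T)}\to\infty$. Theorem 3.2 transfers this to networks.

We now consider rates. In the setting of [6, Theorem 3.5], the convergence has a quantitative form.

**Theorem 3.6.** *In the continuous case, assume* (G). *Let $u\in\mathcal M$ and $R=\max|u|$, and suppose that for some $L\ge0$*
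$$(f(a)-f(b))(a-b)\le L(a-b)^2,\qquad|a|,|b|\le R+1.$$
*Then $\mathcal M=\{u\}$, and there are $\varepsilon_0,C>0$ such that*
$$\|v-u\|_{E_T}\le C\,J(v)^{1/2}\quad\text{for all }v\in C^2(\overline Q_T)\text{ with }J(v)\le\varepsilon_0^2.$$
*Under (2.2), the estimate holds for all $v\in C^2(\overline Q_T)$.*

*Proof.* Put $r=v-u$ and $e=v_t-\Delta v-f(v)$, so that $r_t-\Delta r=f(v)-f(u)+e$. Where $|v|\le R+1$, we have $r(f(v)-f(u))\le Lr^2$. Elsewhere, $|r|>1$, $\operatorname{sgn}r=\operatorname{sgn}v$ and $|v|\le(R+1)|r|$. Since $f(u)$ is bounded, (G) gives $r(f(v)-f(u))\le L_2|r|^{p+1}$ there. Under (2.2), this bound can be replaced by $L_1r^2$. In both cases Lemma 3.3 applies with $\varepsilon^2=J(v)$. The same argument, with $v$ a second mild solution and $\varepsilon=0$, proves uniqueness. $\square$

For Hölder continuous interactions, (3.8) cannot in general be made quantitative.

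**Theorem 3.7.** *Let $u_0=0$ and $0<\alpha<1$. Let $\mu:[0,\infty)\to[0,\infty)$ be nondecreasing, with $\mu(0+)=0$. There is a compactly supported $f\in C^\alpha(\mathbb R)$ with $f(0)=0$ and $\mathcal M=\{0\}$, and there are $v^k\in W$, such that*
$$J(v^k)\to0,\qquad\|v^k\|_{L^2(Q_T)}>k\,\mu(J(v^k)).$$

*Proof.* For $b>0$, put $f_b(s)=s_+^\alpha\chi(s/b)$. We first construct a nonzero solution of $u=Gf_b(u)$. Let $\underline u=c\,t^{1/(1-\alpha)}\varphi(x)$, where $c>0$ is so small that
$$\underline u\le b,\qquad c^{1-\alpha}\Big(\frac1{1-\alpha}+\lambda T\Big)\le1.$$
Since $\varphi\le\varphi^\alpha$, we have $\underline u_t-\Delta\underline u\le f_b(\underline u)$. The map $z\mapsto Gf_b(\max\{z,\underline u\})$ is continuous on $C(\overline Q_T)$ and has relatively compact range. By Schauder's theorem it has a fixed point $u_b$. Lemma 3.1, applied to $\underline u-u_b$ and to $u_b-2b$, gives $\underline u\le u_b\le2b$. Thus $u_b=Gf_b(u_b)$ and $u_b\ne0$.

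Put $b_1=1$. Given $b_k$, choose $a_k\in(0,b_k/2)$ so small that
$$k\,\mu\big(2|Q_T|(2a_k)^{2\alpha}\big)<\tfrac12\|u_{b_k}\|_{L^2(Q_T)},\tag{3.18}$$
and put $b_{k+1}=a_k/4$. Define
$$f(s)=\sum_{k\ge1}f_{b_k}(s)\big(1-\chi(s/a_k)\big).$$
The summands are supported in the disjoint intervals $[a_k,2b_k]$. For $s>0$ we have $0\le f(s)\le s^\alpha$ and $|f'(s)|\le Cs^{\alpha-1}$, so $f\in C^\alpha(\mathbb R)$. Moreover, $f=0$ on each $[a_k/2,a_k]$.

Any $u\in\mathcal M$ is nonnegative, since $f\ge0$. As long as $u\le a_k$, Lemma 3.1 applied to $u-a_k/2$ gives $u\le a_k/2$. By continuity, this bound holds on all of $[0,T]$. As $k$ is arbitrary, $u=0$.

On $[2a_k,2b_k]$ we have $f=f_{b_k}$, and on $[0,2a_k]$ we have $|f-f_{b_k}|\le(2a_k)^\alpha$. Apply (3.3) with $u=u_{b_k}$ and $\xi=f_{b_k}(u_{b_k})$. The losses of the resulting networks converge to
$$\|f_{b_k}(u_{b_k})-f(u_{b_k})\|^2_{L^2(Q_T)}\le|Q_T|(2a_k)^{2\alpha}.$$
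Hence some $v^k\in W$ satisfies $J(v^k)\le2|Q_T|(2a_k)^{2\alpha}$ and $\|v^k\|_{L^2}\ge\frac12\|u_{b_k}\|_{L^2}$. Now use (3.18). $\square$

Finally, we explain why $\widetilde J$ is needed for discontinuous interactions. A relay nonlinearity also appears in the experiments of [3], where it is relaxed in a band around the jump. For the class $W$, some relaxation is unavoidable.

**Theorem 3.8.** *Let $F(s)=\{-\operatorname{sgn}s\}$ for $s\ne0$ and $F(0)=[-1,1]$. If $\sigma$ is real analytic and $0<\|u_0\|_\infty<T$, then*
$$\inf_WJ>0,\qquad\inf_W\widetilde J=0.$$

*Proof.* Condition (2.2) holds, so the second assertion follows from Theorems 3.1 and 3.3. Put $M=\|u_0\|_\infty$. For any $u\in\mathcal M$, Lemma 3.1 applies to $\pm u-(M-t)_+$. Hence $u=0$ for $t\ge M$.

Suppose that $v^N\in W$ and $J(v^N)\to0$. By Theorem 3.4 and Lemma 3.2, $v^N\to0$ in $L^2((M,T)\times\Omega)$. Since $u_0\ne0$, the analytic function $v^N$ is not identically zero for large $N$. So $v^N\ne0$ a.e., and
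$$e^N:=v^N_t-\Delta v^N+\operatorname{sgn}v^N\to0\quad\text{in }L^2(Q_T).$$
Kato's inequality [8] states that $\Delta|v|\ge\operatorname{sgn}v\,\Delta v$ in the sense of distributions. It gives
$$1+(\partial_t-\Delta)|v^N|\le|e^N|.$$
Test this with a nonzero $\zeta\in C_c^\infty((M,T)\times\Omega)$, $\zeta\ge0$. We obtain
$$0<\int_{Q_T}\zeta\le\int_{Q_T}|e^N|\zeta+\int_{Q_T}|v^N|\,|\zeta_t+\Delta\zeta|\to0,$$
a contradiction. $\square$
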